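# How Far Can Spatial Enrichment Go? Lower Bounds for Fixed-$T$ Dynamic Spatial Panels with Common Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai and Chen (2026) estimate a short dynamic spatial panel by projecting the factor loadings on a fixed number $L$ of spatial lags of observed controls. We let $L$ grow in identified models on undirected networks. With continuously distributed controls and eigenvalue gaps of order $o(1/L)$, the quasi-maximum likelihood estimator has a bias proportional to $L/N$, even under correct specification. The constant compares the network spectrum with the arcsine law. When it is nonzero, the estimator is correctly centered if and only if $L=o(\sqrt N)$. If the projection has approximation error $L^{-s}$ with $s<1/2$, and the gaps are $O(1/N)$, no design-based choice of $L=o(N)$ then gives a worst-case rate better than $N^{-2s/(2s+1)}$. With Gaussian errors and full regressor histories as controls, we also find the exact local minimax variance over all estimators. For $s>1/4$ it is the random-effects bound. For $s<1/4$, under a bound on eigenvalue multiplicities, it is the bound for an unrestricted loading mean. Two adjusted scores attain these bounds. A four-nearest-neighbor circular network satisfies every condition.

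## 1 Introduction

A short panel observes each unit too few times to estimate its response to common shocks. For dynamic spatial panels, Bai and Chen (2026) address this problem with a spatially enriched random-loadings (SERL) specification. Extending Mundlak (1978) and Chamberlain (1982), they project the loadings on regressor summaries, the initial outcome, and the first $L$ spatial lags of both. Their quasi-maximum likelihood estimator (QMLE) is $\sqrt N$-consistent and correctly centered when $L$ is fixed and the specification is exact. They also suggest reading a finite $L$ as an approximation.

That reading calls for a theory in which $L$ grows with $N$. We ask how far such a theory can go, first for the QMLE and then for any estimator. Throughout, the network is undirected and an identification condition holds.

Our starting point is that the SERL controls span a Krylov space of the weights matrix $W$. The spatial Jacobian gives equal weight to every eigenvalue of $W$. A deep Krylov space instead weights a closely spaced spectrum by the arcsine law. Projecting out the controls therefore leaves residuals whose spatial correlation the Jacobian does not account for, and an incidental-parameter bias returns.

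We compute this bias for continuously distributed controls when the eigenvalue gaps are $o(1/L)$. Unless an explicit constant vanishes, the QMLE remains centered exactly when $L=o(\sqrt N)$. The cause is the spatial form of the controls: the same estimator tolerates $o(N)$ additional independent Gaussian controls.

We then let order $L$ approximate the conditional mean of the loadings with error $L^{-s}$. The table gives the results for Gaussian errors and full regressor histories as controls, under conditions that Section 5 verifies for a circular network. Here $\mathcal I$ is the SERL information for large $L$, and $\Upsilon$ is an explicit information loss.

| Smoothness | Best QMLE rate over design-based $L=o(N)$ | Local minimax variance, all estimators |
|---|---|---|
| $s>1/2$ | $N^{-1/2}$ | $\mathcal I^{-1}$ |
| $1/4<s<1/2$ | $N^{-2s/(2s+1)}$ | $\mathcal I^{-1}$ |
| $0<s<1/4$ | $N^{-2s/(2s+1)}$ | $(\mathcal I-\Upsilon)^{-1}$ |

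The last entry is also the bound when the loading mean is unrestricted. Below $s=1/4$, knowing that SERL holds approximately gives no first-order gain.

The closest fixed-$T$ work constructs valid estimators by other routes. Kuersteiner and Prucha (2020) use linear and quadratic moments. Li and Yang (2021) adjust the score under correlated random effects, and Li, Miao, and Yang (2026) do so under interactive fixed effects. Bai (2023) derives an efficiency bound with growing $T$ and no spatial interaction. We know of no earlier minimax bound for the fixed-$T$ spatial model, or analysis of a growing enrichment order.

Several ideas come from other settings. Cattaneo, Jansson, and Ma (2019) find a first-order bias in two-step estimators with about $\sqrt N$ covariates. Martellosio and Hillier (2020) recenter the profile score of a spatial autoregression by a trace, and our first adjustment extends theirs. Our second is in the spirit of the conditional score of Lindsay (1982). The link between Krylov spaces and equilibrium measures is classical (Kuijlaars 2000), and we prove only the version we need. The exponent $1/4$ is familiar from Bickel and Ritov (1988). Wang, Brown, Cai, and Levine (2008) let a rough mean imitate a change in variance, as we do in the last lower bound.

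Section 2 sets out the model. Section 3 treats exact enrichment and Section 4 approximate enrichment. Section 5 gives examples and Section 6 concludes. Proofs are in the Appendix.

## 2 Dynamic Spatial Panel Model with Spatial Enrichment

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The positive constants $c$ and $C$ do not depend on $N$.

### 2.1 Model

Let $B(\rho)=I_N-\rho W$ and $\theta=(\rho,\phi,\beta')'$. The model is

$$
B(\rho)y_t=\phi y_{t-1}+X_t\beta+\mathbf 1\delta_t+\Lambda f_t+\varepsilon_t,\qquad t=1,\dots,T. \tag{1}
$$

The panel length, the number of regressors, and the number $r<T$ of factors are fixed. The factor path $F=(f_1,\dots,f_T)'$ has top block $I_r$ and free lower block $F_2$.

We call $(y_0,X_1,\dots,X_T,W)$ the *design* and condition on it, except in statements about its own distribution. Write $\Lambda=m+\eta$, where the $N\times r$ matrix $m$ is the conditional mean of the loadings.

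**Assumption 1 (Errors).** The pairs $(\eta_i,\varepsilon_i)$ are iid across units, with mean zero and uniformly bounded fourth moments. The two components are independent, $\operatorname{Var}(\eta_i)=\Sigma_\eta$, and $\operatorname{Var}(\varepsilon_i)=D$ is diagonal.

In the *Gaussian case* both components are normal. Let $E$ be the $N\times T$ matrix with rows $(F\eta_i+\varepsilon_i)'$. Each row has covariance $\Sigma=F\Sigma_\eta F'+D$.

Let $V$ be the $N\times k$ matrix containing the regressor summaries and $y_0$, with $k$ fixed. Let $P_L$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns of

$$
V,\ WV,\ \dots,\ W^LV .
$$

SERL of order $L$ is the restriction $P_Lm=m$. For the order $L=L_N$ used in estimation, which may depend on the design, write $P=P_L$, $P^\perp=I_N-P$, and $q=\operatorname{rank}P$.

**Assumption 2 (Network and design).** The matrix $W$ is the row normalization of a nonrandom symmetric nonnegative matrix with zero diagonal and row sums in $[c,C]$. For large $N$, $\|V\|$ and $\|X_t\|$ are at most $C\sqrt N$.

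Thus $W\mathbf 1=\mathbf 1$ and $W=O\operatorname{diag}(w_i)O^{-1}$, with $w_i\in[-1,1]$ and $\|O\|_{\rm op},\|O^{-1}\|_{\rm op}\le C$. Contiguity weights with bounded degrees and no isolated units qualify.

### 2.2 Concentrated Likelihood

Define

$$
G=D^{-1}F(F'D^{-1}F)^{-1},\qquad \Psi=\Sigma_\eta+(F'D^{-1}F)^{-1},\qquad \Xi=D^{-1}(I_T-FG').
$$

Direct calculation gives

$$
\begin{gathered}
G'F=I_r,\qquad \Xi F=0,\qquad \Sigma G=F\Psi,\qquad \Sigma\Xi=I_T-FG',\\
\Sigma^{-1}=\Xi+G\Psi^{-1}G',\qquad |\Sigma|=|D|\,|F'D^{-1}F|\,|\Psi| .
\end{gathered}\tag{2}
$$

We use the coordinates $\vartheta=(\theta,F_2,D,\Psi)$. They range over a compact set $\Theta$ on which $|\rho|<1$ and $D$ and $\Sigma_\eta$ are positive definite.

Let $U=U(\theta)$ have columns $B(\rho)y_t-\phi y_{t-1}-X_t\beta$. Put $\widehat\Lambda=UG$ and $J=I_N-\mathbf 1\mathbf 1'/N$. By (2), maximizing the Bai–Chen criterion over the time effects and the projection coefficients leaves

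$$
\ell_N(\vartheta)=\frac TN\log|B(\rho)|-\frac12\log|\Sigma|-\frac1{2N}\operatorname{tr}(\Xi U'JU)-\frac1{2N}\operatorname{tr}(\Psi^{-1}\widehat\Lambda'P^\perp\widehat\Lambda). \tag{3}
$$

The QMLE $\widehat\vartheta$ maximizes (3) over $\Theta$.

### 2.3 Identification

Fix a reference point with $\vartheta_0$ interior to $\Theta$, $\|m_0\|\le C\sqrt N$, and zero time effects. The true values $(\vartheta^\circ,m,\delta)$ may vary with $N$. We call them, together with $L$, *admissible* if

$$
q=o(N),\qquad \vartheta^\circ\to\vartheta_0,\qquad \|m-m_0\|+\|P^\perp m\|=o(\sqrt N).
$$

For a coordinate $a$ of $\theta$, let $R_a=-\partial U/\partial\theta_a$. Taking expectations at the reference point, put

$$
\bar R(h)=\sum_ah_a\,\mathbb ER_a,\qquad \bar U=m_0F_0'-\bar R(\theta-\theta_0).
$$

Let $\mathcal V(\vartheta)$ be the model covariance of $\operatorname{vec}Y$, where $Y=(y_1,\dots,y_T)$. Let $\mathrm{KL}(\vartheta)$ be the Kullback–Leibler divergence $\mathrm{KL}\{\mathcal N(0,\mathcal V(\vartheta_0))\,\|\,\mathcal N(0,\mathcal V(\vartheta))\}$. The population discrepancies are

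$$
Q_N^\infty=\frac{\mathrm{KL}(\vartheta)}N+\frac{\operatorname{tr}(\Xi\bar U'J\bar U)}{2N},\qquad
Q_N=Q_N^\infty+\frac{\|P^\perp\bar R(\theta-\theta_0)G\Psi^{-1/2}\|^2}{2N}.
$$

**Assumption 3 (Identification).** For large $N$, $Q_N^\infty(\vartheta)\ge c\|\vartheta-\vartheta_0\|^2$ on $\Theta$.

This asks for a unique optimum and a nonsingular Hessian, uniformly in $L$. Section 5 gives primitive conditions. Let $H_N$ and $H_N^\infty$ be the Hessians of $Q_N$ and $Q_N^\infty$ at $\vartheta_0$, and let $\mathcal I_N^{-1}$ be the $\theta$ block of $H_N^{-1}$. All three have eigenvalues in $[c,C]$.

## 3 The QMLE under a Growing Enrichment Order

### 3.1 A Decomposition of the Score

Let $S$ be the $T\times T$ matrix with ones on its first subdiagonal and zeros elsewhere. For $0\le j<T$, define

$$
g_{\rho j}(w)=\frac{\phi^jw}{(1-\rho w)^{j+1}},\qquad g_{\phi j}(w)=\frac{\phi^{j-1}}{(1-\rho w)^j}\quad(j\ge1),
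$$

with $g_{\phi0}=0$ and $g_{\beta j}=0$. Solving (1) forward gives, for every $\theta$,

$$
R_a=R_a^0+\sum_jg_{aj}(W)\,U(S')^j. \tag{4}
$$

Here $R_a^0$ is the value of $R_a$ on the outcome path with $U=0$, so it depends only on $\theta$ and the design.

For a function $g$, put $\bar g=N^{-1}\operatorname{tr}g(W)$ and $g^c=g-\bar g$. Define

$$
C_j=G'S^jF,\qquad c_j=\operatorname{tr}C_j,\qquad \gamma_a=\sum_jc_jg_{aj},\qquad \Gamma_a(\Lambda)=\sum_jg^c_{aj}(W)\Lambda C_j' .
$$

Note that $c_0=r$. The part of the score that relies on SERL is

$$
\kappa_a(\vartheta)=\frac1N\operatorname{tr}\Big\{\Psi^{-1}\big[R_a^0G+\Gamma_a(\widehat\Lambda)\big]'P^\perp\widehat\Lambda\Big\}. \tag{5}
$$

Vectors and matrices indexed by $\theta$ are padded with zeros in the nuisance coordinates when needed. Let $\vartheta^*$ equal $\vartheta^\circ$, except that its last block is

$$
\Psi^*=(1-q/N)\Psi^\circ+m'P^\perp m/N .
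$$

**Lemma 1 (Score decomposition).** *Under Assumptions 1 and 2, for any loading mean $m$,*

$$
\mathbb E\big[\nabla\ell_N(\vartheta^*)-\kappa(\vartheta^*)\big]=O(1/N)
$$

*whenever $q<N$. The vector $b_N=\mathbb E\kappa(\vartheta^*)$ has entries*

$$
b_{N,a}=\frac1N\operatorname{tr}\Big\{\Psi^{*-1}\big[R_a^0G+\Gamma_a(m)\big]'P^\perp m\Big\}-\frac1N\sum_j\operatorname{tr}\{Pg^c_{aj}(W)\}\operatorname{tr}(\Psi^{*-1}C_j\Psi^\circ). \tag{6}
$$

The first term of (6) is the cost of too little enrichment and the second is the cost of too much. If SERL holds, then

$$
b_N=-\frac{d(P)}{N-q},\qquad\text{where}\quad d_a(P)=\operatorname{tr}\{P\gamma_a^c(W)\}.
$$

**Theorem 1 (Expansion of the QMLE).** *Under Assumptions 1–3, along any admissible sequence,*

$$
\widehat\theta-\theta^\circ=N^{-1/2}\xi_N+\mathcal I_N^{-1}b_N+o_p\big(N^{-1/2}+\|b_N\|\big), \tag{7}
$$

*where $\xi_N$ has mean zero and bounded variance. In the Gaussian case, $\mathcal I_N^{1/2}\xi_N\Rightarrow\mathcal N(0,I)$. If $Pm=m$, then $\sqrt N(\widehat\theta-\theta^\circ)=\xi_N+o_p(1)$ if and only if $d(P)=o(\sqrt N)$.*

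**Remark 1 (Nonspatial controls).** The proof works for any design-based projection whose range contains $\mathbf 1$. Suppose SERL of fixed order $L_0$ holds and we add $o(N)$ independent standard normal controls. Then $P-P_{L_0}=\sum_iv_iv_i'$, with each $v_i$ uniform on the unit sphere of the range of $P_{L_0}^\perp$. Each $v_i'\gamma_a^c(W)v_i$ has root mean square $O(N^{-1/2})$. Hence $d(P)=O_p(1+q/\sqrt N)=o_p(\sqrt N)$, and the QMLE stays centered.

### 3.2 The Arcsine Law and the $\sqrt N$ Threshold

Let $\nu_N$ be the empirical distribution of the eigenvalues of $W$. Let $\underline w<0$ be the smallest eigenvalue, and let $\epsilon_N\ge1/N$ be the largest gap between adjacent eigenvalues. The arcsine law $\omega_N$ on $[\underline w,1]$ has density $\pi^{-1}\{(1-w)(w-\underline w)\}^{-1/2}$.

**Assumption 4 (Continuous controls).** For each column of $V$ and each subspace of $\mathbb R^N$ of dimension $j$, the projection of that column onto the subspace has a density bounded by $C^j$, conditionally on the other columns.

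This holds, for example, if $\operatorname{vec}V$ is Gaussian with covariance at least $cI$. Spatial correlation is allowed.

**Lemma 2 (Arcsine law).** *Under Assumptions 2 and 4, for almost every design, the following holds for every sequence with $L\epsilon_N\to0$. For large $N$, $q-k(L+1)\in\{0,1\}$. If also $L/\log N\to\infty$, then*

$$
\frac1q\operatorname{tr}\{Pf(W)\}-\int f\,d\omega_N\to0
$$

*for every power series $f$ with absolutely summable coefficients.*

Define, at $\vartheta_0$,

$$
\Delta_N=\int\gamma\,d\omega_N-\int\gamma\,d\nu_N .
$$

If $L\ge\log^2N$, Lemma 2 gives $d(P)=q\Delta_N+o(q)$. For smaller $L$, both $d(P)$ and $q\Delta_N$ are $o(\sqrt N)$. Substitution in (7) proves the next theorem.

**Theorem 2 (Limit of exact enrichment).** *Let Assumptions 1–4 hold with true values $(\vartheta_0,m_0)$, and let SERL hold with fixed order $L_0$. For almost every design and every $L\ge L_0$ with $L\epsilon_N\to0$,*

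$$
\sqrt N(\widehat\theta-\theta_0)=\xi_N-\frac{kL}{\sqrt N}\,\mathcal I_N^{-1}\Delta_N+o_p\Big(1+\frac L{\sqrt N}\Big).
$$

*Suppose $\liminf\|\Delta_N\|>0$. Among these orders, $\sqrt N(\widehat\theta-\theta_0)=\xi_N+o_p(1)$ if and only if $L=o(\sqrt N)$, and $\widehat\theta$ is $\sqrt N$-consistent if and only if $L=O(\sqrt N)$.*

**Remark 2 (The constant is generically nonzero).** Suppose $\omega_N$ and $\nu_N$ have different weak limits $\omega$ and $\nu$. For fixed $(F,D)$, the limit of $\Delta_{N,\rho}$ is analytic in $(\rho,\phi)$. At $\phi=0$ it equals $r\sum_{j\ge0}\rho^j\int w^{j+1}d(\omega-\nu)$, which is not identically zero. It is therefore nonzero for almost every $(\rho,\phi)$.

The bias can arise without any spatial interaction. At $\rho=0$, all entries of $\Delta_N$ vanish except

$$
\Delta_{N,\rho}=\tfrac12(1+\underline w)\sum_jc_j\phi^j .
$$

With a constant factor and homoskedastic errors, $c_j=1-j/T$, and the sum is positive for $|\phi|<1$. If $\underline w$ stays away from $-1$, excess enrichment then produces spurious negative spatial dependence.

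## 4 Approximate Enrichment

Fix $\bar C>0$ and define

$$
\mathcal M_s=\big\{m:\ \|m\|\le\bar C\sqrt N,\quad \|P_l^\perp m\|\le\bar C\sqrt N\,l^{-s}\ \text{ for all }l\ge1\big\}.
$$

**Assumption 5 (Full histories and approximation).** The columns of $X_1,\dots,X_T$ lie in the span of $V$, and $2m_0\in\mathcal M_{s_0}$ for some $s_0>0$.

An exact SERL mean qualifies for any $s_0$ once $\bar C$ is large enough. For $0\le s\le s_0$, define the neighborhood

$$
\mathcal B_N(s)=\Big\{(\vartheta,m,\delta):\ m\in\mathcal M_s,\quad \|\vartheta-\vartheta_0\|+N^{-1/2}\|m-m_0\|\le1/\log N\Big\}.
$$

For large $N$, $\mathcal B_N(0)$ places no restriction on the form of $m-m_0$.

### 4.1 The Best Rate of the QMLE

Removing the approximation bias requires $L$ to be large, while Theorem 2 requires it to be small. For $s<1/2$ the requirements conflict.

**Theorem 3 (Rate of the QMLE).** *Let Assumptions 1–3 and 5 hold, with $0<s\le s_0$.*

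*(i) If $L\to\infty$ and $L=o(N)$, then along every sequence in $\mathcal B_N(s)$,*

$$
b_N=-\frac{d(P)}{N-q}+O(L^{-2s}),\qquad \widehat\theta-\theta^\circ=O_p\big(N^{-1/2}+L/N+L^{-2s}\big).
$$

*(ii) Suppose also that Assumption 4 holds, $P_{L_0}m_0=m_0$, $\liminf\|\Delta_N\|>0$, $s<1/2$, and $N^{1/(2s+1)}\epsilon_N\to0$. There is $c>0$ such that, for almost every design and every $L\ge L_0$ with $L\epsilon_N\to0$, some sequence in $\mathcal B_N(s)$ satisfies*

$$
\Pr\big(\|\widehat\theta-\theta^\circ\|\ge cN^{-2s/(2s+1)}\big)\to1 .
$$

The two parts match at $L\asymp N^{1/(2s+1)}$. In part (ii), the order may be chosen with knowledge of $s$, $\vartheta_0$, $m_0$, and the design.

### 4.2 Two Adjusted Estimators

Lemma 1 suggests either recentering $\kappa$ or deleting it. Let $\widetilde\vartheta$ and $\check\vartheta$ solve, respectively,

$$
\nabla\ell_N(\vartheta)+\frac{d(P;\vartheta)}{N-q}=0,\qquad\qquad \nabla\ell_N(\vartheta)-\kappa(\vartheta)=0. \tag{8}
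$$

In each case take a root in $\Theta$ nearest to $\widehat\vartheta$, or $\widehat\vartheta$ itself if there is none.

Deleting $\kappa$ loses information. To measure the loss, define at $\vartheta_0$

$$
\mathcal A_a=\sum_j(\Psi^{-1/2}C_j\Psi^{1/2})\otimes g^c_{aj}(W)+\text{its transpose},\qquad (\Upsilon_N)_{ab}=\frac{\operatorname{tr}(\mathcal A_a\mathcal A_b)}{2N}.
$$

**Assumption 6 (Information limits).** $H_N^\infty\to H$ and $\Upsilon_N\to\Upsilon$, where $H-\Upsilon$ is positive definite.

Let $\mathcal I^{-1}$ be the $\theta$ block of $H^{-1}$. The $\theta$ block of $(H-\Upsilon)^{-1}$ is then $(\mathcal I-\Upsilon)^{-1}$.

**Theorem 4 (Adjusted estimators).** *Let Assumptions 1–3, 5, and 6 hold in the Gaussian case, with $L\to\infty$ and $L=o(N)$.*

*(i) If $1/4<s\le s_0$ and $L/N^{1/(4s)}\to\infty$, then $\sqrt N(\widetilde\theta-\theta^\circ)\Rightarrow\mathcal N(0,\mathcal I^{-1})$ along every sequence in $\mathcal B_N(s)$.*

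*(ii) $\sqrt N(\check\theta-\theta^\circ)\Rightarrow\mathcal N\big(0,(\mathcal I-\Upsilon)^{-1}\big)$ along every sequence in $\mathcal B_N(0)$.*

*Without normality, both estimators remain $\sqrt N$-consistent along these sequences.*

The single choice $L=\lfloor N/\log N\rfloor$ satisfies part (i) for every $s>1/4$.

### 4.3 A Lower Bound for All Estimators

For a vector $\mathsf c\ne0$, define the local minimax risk

$$
\mathcal R(s)=\inf_{\{\widehat\tau_N\}}\ \lim_{M\to\infty}\ \liminf_{N\to\infty}\ \sup_{\mathcal B_N(s)}\mathbb E\min\big\{N(\widehat\tau_N-\mathsf c'\theta)^2,\,M\big\}.
$$

The infimum is over all sequences of estimators.

**Theorem 5 (Exact minimax variance).** *Let Assumptions 1–3, 5, and 6 hold in the Gaussian case, with $0\le s\le s_0$. If $0<s<1/4$, assume also that $P_{N-1}=I_N$. Then*

$$
\mathcal R(s)=\begin{cases}\mathsf c'\mathcal I^{-1}\mathsf c,& s>1/4,\\[2pt] \mathsf c'(\mathcal I-\Upsilon)^{-1}\mathsf c,&0\le s<1/4.\end{cases}
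$$

*The estimators $\widetilde\theta$ and $\check\theta$ of Theorem 4 attain the first and second values, respectively.*

**Remark 3 (The condition $P_{N-1}=I_N$).** Under Assumption 4, this holds almost surely if no eigenvalue of $W$ has multiplicity above $k$. The spectral projections are polynomials in $W$ of degree less than $N$, and each maps the columns of $V$ to a spanning set of its eigenspace.

**Remark 4 (The bounds differ).** The $r$ diagonal blocks of $\mathcal A_a$ sum to $\gamma_a^c(W)+\gamma_a^c(W)'$. Cauchy–Schwarz and $\|A+A'\|^2\ge4\operatorname{tr}A^2$ give

$$
\Upsilon_N\succeq\frac2r\operatorname{Var}_{\nu_N}(\gamma),
$$

with equality when $r=1$ and $W$ is symmetric. If $\rho_0\ne0$, the rational function $\gamma_\rho$ vanishes at zero and tends to $-r/\rho_0$ at infinity, so it is not constant. Then $\Upsilon\ne0$ whenever $\nu_N$ has a limit with infinite support.

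## 5 Examples

We first give primitive conditions. They combine the row-deletion condition of Anderson and Rubin (1956) with a noncollinearity condition of the kind used by Moon and Weidner (2015).

**Proposition 1 (Primitive conditions).** *Let Assumption 2 hold. Suppose that, after any one row of $F_0$ is deleted, two disjoint submatrices of rank $r$ remain.*

*(i) Suppose the $(2r+1)$th largest singular value of $J\bar R(h)$ is at least $c\sqrt N\|h\|$ for all $h$. Then Assumption 3 holds and $H_N^\infty-\Upsilon_N\succeq cI$.*

*(ii) Let $W$ be symmetric, with $\nu_N$ converging to a nondegenerate law. Let $T\ge2r+2$, and let there be one regressor, with $\beta_0\ne0$. Let $V=(X_1,\dots,X_T,y_0)$ have iid standard normal entries, and let $m_0=y_0A'$ for a fixed $A\in\mathbb R^r$. Then Assumptions 3–6 hold almost surely, for any $s_0$ and large $\bar C$.*

Both examples use the design in part (ii), for which $L_0=0$.

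**A circular network.** Place a prime number $N>5$ of units on a circle, and give weight $1/4$ to each of the four nearest neighbors. The eigenvalues are

$$
w_j=\tfrac12\{\cos(2\pi j/N)+\cos(4\pi j/N)\}.
$$

Hence $\epsilon_N\le3\pi/N$, and $L\epsilon_N\to0$ for every $L=o(N)$. Also $\underline w\to-9/16$, so $\omega$ has mean $7/32$ while $\nu$ has mean zero. Remark 2 applies.

The primitive $N$th roots of unity are linearly independent over the rationals. For $j,l\ne0$, the equality $w_j=w_l$ thus forces $\{\pm j,\pm2j\}=\{\pm l,\pm2l\}$ modulo $N$. This gives $l=\pm j$ because $N$ does not divide $15$. Multiplicities are at most two, and Remark 3 applies. All five theorems therefore hold for this network, for almost every $(\rho_0,\phi_0)$.

For explicit values, take $F_0=\mathbf 1_T$, $D_0=I_T$, $\rho_0=\phi_0=0$, $m_0=0$, $T\ge4$, and Gaussian errors. Since $\operatorname{tr}W=0$ and $\operatorname{tr}W^2=N/4$, formula (A.3) shows that $\rho$ is orthogonal to the other parameters, with $H_{\rho\rho}=\{2T+\beta_0^2(T-1)\}/4$. If $q/\sqrt N\to\varrho\in(0,\infty)$, then

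$$
\sqrt N\,\widehat\rho\ \Rightarrow\ \mathcal N\Big(-\frac7{32}\varrho v,\ v\Big),\qquad v=\frac4{2T+\beta_0^2(T-1)} .
$$

Here $\Upsilon_{\rho\rho}=1/2$. The minimax variance for $\rho$ is $v$ when $s>1/4$, and $4/\{(T-1)(2+\beta_0^2)\}$ when $s<1/4$.

**A two-dimensional lattice.** Take rook contiguity on an $n\times n$ torus with $n$ even. The eigenvalues $\frac12\{\cos(2\pi i/n)+\cos(2\pi j/n)\}$ are symmetric about zero.

Given $x\in[0,1]$, set $j=0$ and choose $i$ so that the eigenvalue lies in $[x,x+\pi/n]$. Increasing $j$ crosses $x$ within $O(\sqrt n)$ steps, each of size $O(n^{-3/2})$. Thus $\epsilon_N=O(N^{-3/4})$. The second moments of $\omega$ and $\nu$ are $1/2$ and $1/4$. For almost every $(\rho_0,\phi_0)$, the threshold of Theorem 2 therefore holds among all $L=o(N^{3/4})$.

## 6 Conclusion

Spatial enrichment removes the unit-specific parameters, but its own coefficients can become incidental. On undirected networks with closely spaced eigenvalues, this generically happens at $L\asymp\sqrt N$ unless the spectrum follows the arcsine law. The QMLE then loses the parametric rate for $s<1/2$. Recentering restores Gaussian efficiency for $s>1/4$. Under the conditions of Theorem 5, no estimator benefits from smoothness below that level.

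We have not settled the boundary $s=1/4$, directed networks, or the behavior of the QMLE when $L$ is proportional to $N$ or selected from the outcomes. The guarantee for $\check\theta$ is local to a loading mean satisfying Assumption 5.

---

# Appendix: Proofs

## A The Score and the QMLE

Time effects contribute only multiples of $\mathbf 1$ to the outcomes. These are annihilated by $J$ and by $P^\perp g(W)$, so we may set $\delta=0$ when studying (3) and (5). We repeatedly use $\mathbb E(E'AE)=(\operatorname{tr}A)\Sigma^\circ$ for nonrandom $A$.

### A.1 Proof of Lemma 1

All parameters other than $\Psi$ take their true values. Then $U=mF'+E$, and (2) gives

$$
\mathbb E(U'P^\perp\widehat\Lambda)=NF\Psi^*,\qquad \mathbb E(\widehat\Lambda'P^\perp\widehat\Lambda)=N\Psi^*. \tag{A.1}
$$

*Nuisance coordinates.* By (A.1) and the determinant formula in (2), the score for $\Psi$ has mean zero at $\vartheta^*$.

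Let $\partial$ be the derivative in a coordinate of $(F_2,D)$. Differentiating $\Xi F=0$ gives $F'(\partial\Xi)F=0$. Hence

$$
\mathbb E\,\partial\ell_N(\vartheta^*)=-\tfrac12\partial\log|\Sigma|-\tfrac12\operatorname{tr}\{(\partial\Xi)\Sigma^\circ\}-\operatorname{tr}\{(\partial G)'F\}+O(1/N).
$$

The derivative $\partial\log|\Sigma|$ does not depend on $\Psi$. By (2), the three terms sum to $-\frac12[\partial\log|\Sigma|+\operatorname{tr}\{(\partial\Sigma^{-1})\Sigma\}]$ evaluated at $\vartheta^\circ$. This is zero.

*Structural coordinates.* We have

$$
N\partial_a\ell_N=-TN\bar g_{a0}+\operatorname{tr}(R_a'JU\Xi)+\operatorname{tr}(\Psi^{-1}G'R_a'P^\perp\widehat\Lambda).
$$

Since $U\Xi=E\Xi$, equation (4) shows that the second term has mean

$$
\sum_j\operatorname{tr}\{Jg_{aj}(W)\}\operatorname{tr}\{S^j(I_T-FG')\}=TN\bar g_{a0}-N\bar\gamma_a+O(1).
$$

For the third term, write $U=\widehat\Lambda F'+E^w$ with $E^w=E(I_T-GF')$. By (4),

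$$
R_aG=\big[R_a^0G+\Gamma_a(\widehat\Lambda)\big]+\sum_j\bar g_{aj}\widehat\Lambda C_j'+\sum_jg_{aj}(W)E^w(S')^jG .
$$

The bracket contributes $N\kappa_a$. The first sum contributes a term with mean $N\bar\gamma_a$, by (A.1). The last sum contributes a term with mean zero, because $E^w$ is centered and $(I_T-FG')\Sigma^\circ G=0$. Adding these terms proves the first claim.

*Mean of $\kappa$.* Substitute $\widehat\Lambda=m+EG$ in (5). Equation (6) follows from $G'\Sigma^\circ G=\Psi^\circ$ and $\operatorname{tr}\{P^\perp g^c(W)\}=-\operatorname{tr}\{Pg^c(W)\}$. ∎

### A.2 Proof of Theorem 1

*Linear-quadratic forms.* Let $e=\operatorname{vec}\{E(\Sigma^\circ)^{-1/2}\}$. At fixed $\vartheta$, the quantities $N\ell_N$ and $N\kappa_a$ and their derivatives have the form

$$
x_0+x'e+e'Ae,\qquad \|x\|\le C\sqrt N,\quad \|A\|_{\rm op}\le C .
$$

Independence across units and bounded fourth moments give

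$$
\operatorname{Var}(x'e+e'Ae)\le C(\|x\|^2+\|A\|^2). \tag{A.2}
$$

Consider three substitutions:

1. Replace $J$ and $P^\perp$ by $I_N$ in the terms quadratic in $e$.
2. Replace the true values by the reference values.
3. Replace $P^\perp m_0$ by zero.

Along an admissible sequence, each changes $x_0$ by $o(N)$, and changes $x$ and $A$ by $o(\sqrt N)$ in norm. Each therefore changes the mean by $o(N)$ and the centered form by $o_p(\sqrt N)$. The same is true when the point of evaluation moves from $\vartheta^*$ to $\vartheta_0$.

*Consistency.* After these substitutions, the mean of $\ell_N$ is a constant minus $Q_N$. The derivatives of $\ell_N$ up to order three are uniformly $O_p(1)$ on a neighborhood of $\Theta$. Thus the pointwise approximation given by (A.2) is uniform. Assumption 3 yields $\widehat\vartheta\to_p\vartheta_0$. The same substitutions give $\nabla^2\ell_N(\vartheta_0)=-H_N+o_p(1)$.

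*Linearization.* We record an argument that also applies to (8). Let $\Phi_N$ be an estimating function whose second derivatives are uniformly $O_p(1)$. Suppose

$$
\Phi_N(\vartheta^*)=o_p(1),\qquad \nabla\Phi_N(\vartheta_0)=-A_N+o_p(1),\qquad \|A_N^{-1}\|\le C .
$$

On a ball about $\vartheta^*$ whose radius tends to zero slowly enough, the map $\vartheta\mapsto\vartheta+A_N^{-1}\Phi_N(\vartheta)$ has Lipschitz constant $o_p(1)$. It maps the ball into itself with probability tending to one. A consistent root therefore exists, and every consistent root equals

$$
\vartheta^*+A_N^{-1}\Phi_N(\vartheta^*)+o_p(\|\Phi_N(\vartheta^*)\|).
$$

Apply this to $\Phi_N=\nabla\ell_N$, noting that $b_N\to0$ by (6). Lemma 1 and (A.2) give (7), with $\xi_N$ the $\theta$ block of $\sqrt NH_N^{-1}(\nabla\ell_N-\mathbb E\nabla\ell_N)(\vartheta^*)$. The equivalence in the theorem follows because $\mathcal I_N$ has eigenvalues in $[c,C]$.

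*Gaussian limit.* For a direction $h$ in $\vartheta$, let $\dot F$ be the corresponding change in $F$, and put $\mathsf R=\bar R(h_\theta)+m_0\dot F'$. Let $\dot\ell^{\,c}(h)$ be the score of the family $\mathcal N(0,\mathcal V(\vartheta))$ at $\vartheta_0$ in direction $h$. Note that

$$
J\bar U\Xi=-J\{\bar R(\theta-\theta_0)+m_0(F-F_0)'\}\Xi .
$$

The substitutions therefore reduce the centered score $\sqrt N(\nabla\ell_N-\mathbb E\nabla\ell_N)(\vartheta^*)$ to $\mathsf S_N+o_p(1)$, where, at the reference point,

$$
\sqrt N\,h'\mathsf S_N=\dot\ell^{\,c}(h)+\operatorname{tr}(\Xi\mathsf R'JE)+\operatorname{tr}\{\Psi^{-1}G'\bar R(h_\theta)'P^\perp EG\}. \tag{A.3}
$$

Under normality the three terms are uncorrelated, by symmetry and $\Xi\Sigma G=0$. Their variances are $h'\nabla^2\mathrm{KL}(\vartheta_0)h$, $\operatorname{tr}(\Xi\mathsf R'J\mathsf R)$, and $\|P^\perp\bar R(h_\theta)G\Psi^{-1/2}\|^2$. Hence $\operatorname{Var}\mathsf S_N=H_N$. Without the last term, the variance is $H_N^\infty$.

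Every cumulant of $x'e+e'Ae$ is $O(N)$ for Gaussian $e$. The cumulants of $h'\mathsf S_N$ of order three or more thus tend to zero, which gives the normal limit. ∎

## B Proof of Lemma 2

The proof uses the principle that polynomials of nearly minimal norm have zeros following the equilibrium law (Blatt, Saff, and Simkani 1988). Its first step is a conditioning bound for a random block Krylov matrix. See Chen et al. (2025) for related bounds.

Put $n=L+1$, $\mathsf I=[\underline w,1]$, and $\lambda=\log N+n\sqrt{n\epsilon_N}$. For a vector $p$ of $k$ real polynomials of degree at most $n$, define

$$
\|p\|_\infty=\max_b\sup_{\mathsf I}|p_b|,\qquad p[V]=\sum_bp_b(W)V_b,
$$

where $V_b$ is the $b$th column of $V$. Assumption 2 gives $\|p[V]\|\le C\sqrt N\|p\|_\infty$.

*A reverse inequality.* We show that almost surely, for large $N$, all $n\le c/\epsilon_N$, and all $p$,

$$
\|p\|_\infty\le e^{C\lambda}\|p[V]\|. \tag{B.1}
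$$

Let $T_n$ be the Chebyshev polynomial. The Remez inequality (Borwein and Erdélyi 1995, Theorem 5.1.1) concerns a real polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ outside a set of measure $\sigma$. It bounds that polynomial on all of $[-1,1]$ by $T_n\{(2+\sigma)/(2-\sigma)\}$. For $\sigma\le1$, this is at most $e^{2n\sqrt\sigma}$.

Put $j_0=2k(n+1)$, $\sigma=(j_0+n+1)\epsilon_N\le1/2$, and $\tau=e^{-3n\sqrt\sigma}$. Fix $p$ with $\|p\|_\infty=1$, the maximum being attained by $p_b$. The length of $\mathsf I$ lies in $(1,2]$. After rescaling, the Remez inequality shows that $\{w\in\mathsf I:|p_b(w)|\ge\tau\}$ has measure greater than $\sigma$.

This set is a union of at most $n+1$ closed intervals. An interval of length $x$ in $\mathsf I$ contains at least $x/\epsilon_N-1$ eigenvalues. The set therefore contains at least $j_0$ eigenvalues.

If $\|p[V]\|\le2t$, the corresponding $j_0$ coordinates of $O^{-1}V_b$ lie in a ball of radius $Ct/\tau$ whose center depends only on the other columns. By Assumption 4, this has probability at most $(Ct/\tau)^{j_0}$.

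The space of vectors $p$ has dimension $j_0/2$. Its unit sphere has a net of at most $(C\sqrt N/t)^{j_0/2}$ points such that moving to the nearest net point changes $p[V]$ by at most $t$. The probability that some net point has $\|p[V]\|\le2t$ is at most

$$
(C\sqrt N\,t/\tau^2)^{j_0/2}.
$$

With $t=\tau^2N^{-4}$, this is at most $N^{-3}$ for large $N$. Outside that event, $\|p[V]\|\ge t$ on the whole sphere. A union bound over $n$ and the Borel–Cantelli lemma prove (B.1).

In particular, $Z=(V,\dots,W^{n-1}V)$ has full column rank. This gives the claim about $q$.

*The characteristic polynomial.* Let $P_Z$ be the orthogonal projection onto the range of $Z$, and write $P_ZW^nV=\sum_{j<n}W^jVA_j$. The matrix $\mathsf H=(Z'Z)^{-1}Z'WZ$ is the block companion matrix of

$$
\Pi(w)=w^nI_k-\sum_{j<n}w^jA_j .
$$

Its characteristic polynomial is therefore $\chi=\det\Pi$.

Each column of $\Pi$ minimizes $\|p[V]\|$ among vectors with the same leading coefficient. The monic Chebyshev polynomial of $\mathsf I$ has supremum norm $2\varsigma^n$, where $\varsigma=(1-\underline w)/4$. Comparing with it and using (B.1), each entry of $\Pi$ is bounded on $\mathsf I$ by $e^{C\lambda}\varsigma^n$. Hence

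$$
\sup_{\mathsf I}|\chi|\le e^{C\lambda}\varsigma^{kn}.
$$

*Its zeros.* Let $x_1,\dots,x_{kn}$ be the eigenvalues of $\mathsf H$. They may be complex, and they satisfy $|x_i|\le\|W\|_{\rm op}$. Put $w_c=(1+\underline w)/2$ and $\tilde x_i=(x_i-w_c)/(2\varsigma)$. Consider the polynomial

$$
\psi(z)=(z/\varsigma)^{kn}\chi\big(w_c+\varsigma(z+z^{-1})\big)=\prod_i(1-2\tilde x_iz+z^2).
$$

It is bounded by $e^{C\lambda}$ on the unit circle, and hence on the unit disc. It has no zeros in a fixed disc $|z|\le c$, where

$$
\log\psi(z)=-2\sum_{j\ge1}\frac{z^j}j\sum_iT_j(\tilde x_i).
$$

This function vanishes at zero and has real part at most $C\lambda$. Carathéodory's inequality bounds its $j$th Taylor coefficient by $2C\lambda c^{-j}$. Thus $\sum_iT_j(\tilde x_i)=O(\lambda)$ for each fixed $j\ge1$. The rescaled $T_j$ integrate to zero under $\omega_N$, so for each fixed $j$,

$$
\operatorname{tr}\mathsf H^j=kn\int w^j\,d\omega_N+O(\lambda).
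$$

*Passing to $P$.* The matrices $P_ZW^jP_Z$ and $(P_ZWP_Z)^j$ agree on the first $n-j$ blocks of $Z$. Their difference has rank at most $jk$ and bounded operator norm. Also $P-P_Z$ has rank at most one. Hence

$$
\operatorname{tr}(PW^j)=q\int w^j\,d\omega_N+O(\lambda).
$$

The hypotheses give $\lambda=o(q)$. Since $|\operatorname{tr}(PW^j)|\le Cq$ uniformly in $j$, dominated convergence extends the conclusion to $f$. ∎

## C Approximate Enrichment

The Taylor coefficients of each $g_{aj}$ decay geometrically, uniformly on $\Theta$. Truncate the series at degree $\lfloor l/2\rfloor$, and approximate $m$ by $P_{\lceil l/2\rceil}m$. The product of the two approximations lies in the range of $P_l$. Under Assumption 5, truncation applies to $R_a^0$ in the same way. Thus, for $m\in\mathcal M_s$,

$$
\|P_l^\perp g_{aj}(W)m\|+\|P_l^\perp\Gamma_a(m)\|+\|P_l^\perp R_a^0\|\le C\sqrt N\,l^{-s}. \tag{C.1}
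$$

In particular, $\|P_l^\perp\bar R(h)\|\le C\sqrt N\,l^{-s_0}\|h\|$, so $H_N-H_N^\infty\to0$ when $L\to\infty$. If also $L=o(N)$, every sequence in $\mathcal B_N(0)$ is admissible.

### C.1 Proof of Theorem 3

*Upper bound.* By (C.1), the first term of (6) is $O(L^{-2s})$. Since $\Psi^*=(1-q/N)\Psi^\circ+O(L^{-2s})$, the second is $-d(P)/(N-q)+O(L^{-2s})$. Now apply Theorem 1 and $\|d(P)\|\le Cq$.

*Lower bound.* Take $\vartheta^\circ=\vartheta_0$. Let $L^*=\lfloor c_*N^{1/(2s+1)}\rfloor$ for a small constant $c_*$, and put $P^*=P_{L^*}$. Then $\sqrt N=o(L^*)$ and $L^*=o(N)$. By Theorem 1, it suffices to find for each large $N$ a mean with $\|Nb_N\|\ge cL^*$.

If $L\ge L^*$, Lemma 2 shows that $m_0$ is such a mean.

If $L<L^*$, let $u=(P^*-P)\mathcal Z\Psi_0^{1/2}$, where $\mathcal Z$ is an $N\times r$ standard normal matrix. The variable

$$
\operatorname{tr}\big\{\Psi_0^{-1}[R_a^0G+\Gamma_a(m_0+u)]'u\big\}
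$$

has mean $d_a(P^*)-d_a(P)$ and, by (A.2), variance $O(N)$. Also $\mathbb E\|u\|^2\le CL^*$. We may therefore fix a realization with $\|u\|^2\le CL^*$ for which all these variables are within $C\sqrt N$ of their means.

Since $P_l^\perp u=0$ for $l\ge L^*$, we have $2u\in\mathcal M_s$ when $c_*$ is small. By convexity, $m_1=m_0+u$ lies in $\mathcal M_s$. It defines an admissible point of $\mathcal B_N(s)$, with $P^\perp m_1=u$.

Under either $m_0$ or $m_1$, we have $\Psi^*-\Psi_0=O(L^*/N)$. Replacing $\Psi^*$ by $\Psi_0$ in (6) changes $Nb_N$ by $O\{(L^*/N)\sqrt{NL^*}\}=o(L^*)$. Hence

$$
Nb_N(m_0)=-d(P)+o(L^*),\qquad Nb_N(m_1)=d(P^*)-2d(P)+o(L^*).
$$

One of these has norm at least $\|d(P^*)\|/3-o(L^*)$. By Lemma 2, this is at least $cL^*$. ∎

### C.2 Proof of Theorem 4

*The recentered estimator.* The added term in (8) and its derivatives are $O(q/N)$. By Lemma 1 and Theorem 3(i), the estimating function has mean $O(L^{-2s}+N^{-1})=o(N^{-1/2})$ at $\vartheta^*$. The linearization in Section A.2 applies with $A_N=H_N$. The root nearest to $\widehat\vartheta$ is consistent because $\widehat\vartheta$ is. Part (i) follows from (A.3).

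*A covariance identity.* Work at the reference point in the Gaussian case. Put $v=\operatorname{vec}(EG\Psi^{-1/2})\sim\mathcal N(0,I_{Nr})$ and

$$
\sqrt N\,\mathsf K_{N,a}=\operatorname{tr}\{\Psi^{-1}\Gamma_a(EG)'EG\}=\tfrac12v'\mathcal A_av .
$$

This has mean zero. We claim that

$$
\operatorname{Var}\mathsf K_N=\operatorname{Cov}(\mathsf K_N,\mathsf S_N)=\Upsilon_N. \tag{C.2}
$$

The variance formula is immediate. Only $\dot\ell^{\,c}$ contributes to the covariance. Up to constants, its nuisance coordinates have the form $\operatorname{tr}(AE'E)$, and its $b$th structural coordinate is

$$
\sum_j\operatorname{tr}\{\Sigma^{-1}S^jE'g_{bj}(W)'E\}.
$$

Every form $\operatorname{tr}(AE'E)$ is uncorrelated with $\mathsf K_N$ because $\operatorname{tr}g^c_{aj}(W)=0$. This handles the nuisance coordinates and lets us replace $g_{bj}$ by $g^c_{bj}$.

Now substitute $E=EGF'+E^w$, whose two terms are independent. Since $F'\Sigma^{-1}=\Psi^{-1}G'$, the part quadratic in $EG$ is $\sqrt N\,\mathsf K_{N,b}$. The parts containing $E^w$ are uncorrelated with $\mathsf K_N$. This proves (C.2).

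*The estimator that deletes $\kappa$.* By (C.1) applied to $m_0$, the linear part of $N\kappa$ has coefficients of norm $o(\sqrt N)$. The substitutions of Section A.2 then give

$$
\sqrt N(\kappa-\mathbb E\kappa)(\vartheta^*)=\mathsf K_N+o_p(1).
$$

For the derivative, let $\operatorname{vec}\widetilde Y\sim\mathcal N(0,\mathcal V(\vartheta_1))$ and $\widetilde U=B(\rho)\widetilde Y-\phi\widetilde YS'$. Define

$$
\bar\kappa_a(\vartheta,\vartheta_1)=N^{-1}\mathbb E\operatorname{tr}\{\Psi^{-1}\Gamma_a(\widetilde UG)'\widetilde UG\}.
$$

The terms of $\nabla\kappa(\vartheta_0)$ that involve only conditional means are $o(1)$, because $P^\perp m$ and $P^\perp\bar R(h)$ are $o(\sqrt N)$. Thus $\nabla\kappa(\vartheta_0)=\nabla_\vartheta\bar\kappa(\vartheta_0,\vartheta_0)+o_p(1)$. This step does not need normality, since $\bar\kappa$ depends only on second moments.

We have $\bar\kappa(\vartheta,\vartheta)=0$ identically. By (C.2), the derivative in the second argument is $\Upsilon_N$. The derivative in the first is therefore $-\Upsilon_N$.

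The linearization now applies with $A_N=H_N-\Upsilon_N$. With Lemma 1, it gives

$$
\sqrt N(\check\vartheta-\vartheta^*)=(H-\Upsilon)^{-1}(\mathsf S_N-\mathsf K_N)+o_p(1).
$$

By (C.2), $\operatorname{Var}(\mathsf S_N-\mathsf K_N)\to H-\Upsilon$. The cumulant argument proves part (ii). Without normality, both linearizations still hold, and (A.2) gives the $\sqrt N$ rate. ∎

### C.3 Proof of Theorem 5

Theorem 4 holds along every sequence in the neighborhoods, and the loss is bounded and continuous. This gives the upper bounds.

For the lower bounds, set $\iota=0$ if $s>1/4$ and $\iota=1$ if $s<1/4$. Put

$$
H_\iota=H-\iota\Upsilon,\qquad v_*=\mathsf c'H_\iota^{-1}\mathsf c,\qquad h=H_\iota^{-1}\mathsf c/v_* .
$$

Then $\mathsf c'h=1$ and $h'H_\iota h=1/v_*$. We must show that $\mathcal R(s)\ge v_*$.

*A least favorable family.* Fix $t_0>0$, and let $\mathsf R$ be as in (A.3). For $|t|\le t_0$, define

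$$
\vartheta_t=\vartheta_0+\frac{th}{\sqrt N},\qquad m_t=m_0-\frac t{\sqrt N}J\mathsf RG_0,\qquad \delta_{(t)}=-\frac t{\sqrt N}\,\frac{\mathsf R'\mathbf 1}N .
$$

If $\iota=0$, let $\mathbb P_t$ be the law of $Y$ at these values.

If $\iota=1$, put $\mathcal A=\sum_ah_a\mathcal A_a$ and choose a constant $\alpha\ge t_0\sup_N\|\mathcal A\|_{\rm op}$. Reduce $\Sigma_\eta$ by $\alpha\Psi_0/\sqrt N$. Use the loading mean $m_t+u$, where $u$ is drawn from the prior

$$
\operatorname{vec}(u\Psi_0^{-1/2})\sim\mathcal N\big(0,\ N^{-1/2}(\alpha I-t\mathcal A)\big).
$$

Let $\mathbb P_t$ be the resulting mixture. It is Gaussian, and the terms in $\alpha$ cancel. The covariance of $\operatorname{vec}U(\theta_t)$ is

$$
\Sigma_t\otimes I_N-\frac t{\sqrt N}(F_t\Psi_0^{1/2}\otimes I_N)\,\mathcal A\,(F_t\Psi_0^{1/2}\otimes I_N)', \tag{C.3}
$$

where $\Sigma_t$ and $F_t$ are evaluated at $\vartheta_t$.

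*Membership.* By (C.1), $\|m_t-m_0\|\le C$ and $\|P_l^\perp(m_t-m_0)\|\le Cl^{-s_0}$. Hence $4(m_t-m_0)\in\mathcal M_s$ for large $N$.

If $\iota=1$, then $\mathbb E\|u\|^2=O(\sqrt N)$. With probability tending to one, uniformly in $t$,

$$
\|u\|\le N^{1/4}\log N\le\tfrac14\bar C\,N^{1/2-s}.
$$

The second inequality uses $s<1/4$. It implies $4u\in\mathcal M_s$, because either $s=0$ or $P_l^\perp=0$ for $l\ge N-1$. Since $2m_0\in\mathcal M_s$, convexity shows that the parameters lie in $\mathcal B_N(s)$ with prior probability tending to one.

*Information.* Let $\dot Y$ be the derivative of the mean of $Y$ at $t=0$. Differentiating (1) gives

$$
B(\rho_0)\dot Y-\phi_0\dot YS'=N^{-1/2}J\mathsf R(I_T-G_0F_0').
$$

Since $(I_T-GF')\Sigma^{-1}=\Xi$, the mean contributes $N^{-1/2}\operatorname{tr}(\Xi\mathsf R'JE)$ to the score of $\mathbb P_t$. The change in $\mathcal V(\vartheta_t)$ contributes $N^{-1/2}\dot\ell^{\,c}(h)$. Since $\Sigma^{-1}F\Psi^{1/2}=G\Psi^{-1/2}$ and $\operatorname{tr}\mathcal A=0$, the last term of (C.3) contributes $-h'\mathsf K_N$. By (A.3) and (C.2), the Fisher information at $t=0$ is

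$$
h'(H_N^\infty-\iota\Upsilon_N)h\to1/v_* .
$$

A Gaussian family with mean $\mu$ and covariance $\Omega$ has information $\dot\mu'\Omega^{-1}\dot\mu+\frac12\operatorname{tr}\{(\Omega^{-1}\dot\Omega)^2\}$. Over $|t|\le t_0$, the vector $\dot\mu$ is bounded and changes by $O(N^{-1/2})$. The same holds for $\Omega^{-1}$ and $\sqrt N\dot\Omega$ in operator norm. The convergence of the information is therefore uniform in $t$.

*Conclusion.* The van Trees inequality (Gill and Levit 1995) applies to a smooth family and a smooth prior that vanishes at its endpoints. It bounds the Bayes mean squared error below by the reciprocal of the average Fisher information plus the information of the prior. Give $t$ the density $t_0^{-1}\cos^2\{\pi t/(2t_0)\}$, whose information is $\pi^2/t_0^2$.

For any estimator $\widehat\tau_N$, let $\widehat t$ be $\sqrt N(\widehat\tau_N-\mathsf c'\theta_0)$ truncated to $[-t_0,t_0]$. Then

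$$
(\widehat t-t)^2\le\min\big\{N(\widehat\tau_N-\mathsf c'\theta_t)^2,\,4t_0^2\big\}.
$$

Parameters outside $\mathcal B_N(s)$ contribute $o(1)$ to the Bayes risk. Consequently,

$$
\liminf_N\ \sup_{\mathcal B_N(s)}\mathbb E\min\big\{N(\widehat\tau_N-\mathsf c'\theta)^2,\,4t_0^2\big\}\ \ge\ \frac1{1/v_*+\pi^2/t_0^2}.
$$

Letting $t_0\to\infty$ completes the proof. ∎

## D Proof of Proposition 1

*Structural parameters.* By (2),

$$
\operatorname{tr}(\Xi\bar U'J\bar U)=\|J\bar U(I_T-GF')D^{-1/2}\|^2 .
$$

The matrix $J\bar U(I_T-GF')$ differs from $-J\bar R(\theta-\theta_0)$ by a matrix of rank at most $2r$. The second term of $Q_N^\infty$ is therefore at least $c\|\theta-\theta_0\|^2$.

*Covariance parameters.* The eigenvalues of $\mathcal V(\vartheta)$ lie in $[c,C]$, so $\mathrm{KL}(\vartheta)\ge c\|\mathcal V(\vartheta)-\mathcal V(\vartheta_0)\|^2$. Changing $\theta$ and $\Sigma$ one at a time gives

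$$
N^{-1/2}\|\mathcal V(\vartheta)-\mathcal V(\vartheta_0)\|\ge c\|\Sigma-\Sigma_0\|-C\|\theta-\theta_0\| .
$$

Hence $Q_N^\infty\ge c(\|\theta-\theta_0\|^2+\|\Sigma-\Sigma_0\|^2)$.

Under the row-deletion condition, $\Sigma_0$ determines $D_0$ (Anderson and Rubin 1956, Theorem 5.1). The normalization then determines $F_0$ and $\Psi_0$.

The inverse map is also locally Lipschitz. For each period $t$, take two disjoint sets of $r$ linearly independent rows of $F_0$ that exclude $t$. Add $t$ to each set and use them as row and column indices. The resulting minor of $\Sigma-D$ vanishes. It involves only the entry $D_{tt}$ of $D$, with a nonzero cofactor. Thus $D$, and then $F_2$ and $\Psi$, are smooth functions of $\Sigma$ near $\Sigma_0$. Compactness of $\Theta$ now gives Assumption 3.

*The reduced information.* By the proof of (C.2), the variance of $N^{-1/2}\dot\ell^{\,c}(h)-h'\mathsf K_N$ is $h'\{N^{-1}\nabla^2\mathrm{KL}(\vartheta_0)-\Upsilon_N\}h$, which is thus nonnegative. The first step then gives

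$$
h'(H_N^\infty-\Upsilon_N)h\ge c\|h_\theta\|^2 .
$$

Assumption 3 bounds the same quantity below by $c\|h\|^2-C\|h_\theta\|^2$. A convex combination of the two bounds completes part (i).

*The Gaussian design.* Assumptions 4 and 5 are immediate. For a fixed continuous function $f$, a fourth-moment bound and the Borel–Cantelli lemma give

$$
N^{-1}V'f(W)V\to\Big(\int f\,d\nu\Big)I_k\qquad\text{almost surely.}
$$

Centering by $J$ does not change this limit. The entries of $H_N^\infty$ and $\Upsilon_N$ are built from such forms and from normalized traces of functions of $W$, so they converge.

In the limit of $N^{-1}\bar R(h)'J\bar R(h)$, the cross terms between the regressor and $y_0$ vanish, and $y_0$ contributes a positive semidefinite matrix. The regressor contributes $\int\mathsf T_h(w)\mathsf T_h(w)'\,d\nu(w)$, where

$$
\mathsf T_h(w)=h_\beta I_T+\beta_0(h_\rho wI_T+h_\phi S)\{(1-\rho_0w)I_T-\phi_0S\}^{-1}.
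$$

This matrix is triangular, with diagonal entries $h_\beta+\beta_0h_\rho w/(1-\rho_0w)$. If $(h_\beta,h_\rho)\ne0$, it is nonsingular for all but at most one $w$. If only $h_\phi$ is nonzero, it has rank $T-1$.

Since $\nu$ is nondegenerate, the limit has rank at least $T-1\ge2r+1$ for every $h\ne0$. Compactness of the unit sphere gives the singular value condition in part (i). Assumptions 3 and 6 follow. ∎
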